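# EXACT $L^p$ RATES FOR NONNEGATIVE DENSITY KERNELS WITH POLYNOMIAL MOMENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The $k$-th moment of the beta kernel is a polynomial of degree at most $k$ in the estimation point, for every $k$. We consider all nonrandom probability kernels on $[0,1]$ with this property and find, up to constants, their smallest maximal $L^p$ risk over $\beta$-Hölder densities, for all $\beta>0$ and $1\le p<\infty$. For $\beta\ge2$, no kernel of this class has a better rate than the beta kernel. In particular, for $\beta=2$ and $p=4$, all of them lose at least a factor $(\log n)^{1/5}$. For $1<\beta<2$, the beta kernel's limit $p<4$ can be passed: we construct kernels in the class that are minimax for any given $p<2\beta/(\beta-1)$. This range is exact, and at its endpoint the best kernel loses precisely $(\log n)^{(2\beta-1)/(4\beta+2)}$. The logarithmic lower bounds come from a trace identity.

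## 1. Introduction

This paper asks which limitations of beta kernel estimators are due to the beta distribution, and which are forced by the algebraic property that makes them tractable.

The beta kernel of Chen (1999) is a probability density on $[0,1]$ whose $k$-th moment is a polynomial of degree at most $k$ in the estimation point. The kernels of the Bernstein-type estimators of Vitale (1975) and Ciesielski (1988) have the same property. Bertin and Klutchnikoff (2011) discovered that the beta kernel estimator is not minimax in $L^p$ when $p\ge4$, because its variance is too large near the endpoints. They also showed that it is not minimax for regularities above $2$ when $p\geq 2$. Bertin, Genest, Klutchnikoff and Ouimet (2023) completed the latter result and extended both to Dirichlet kernels. Ouimet (2026) found the same two barriers for gamma kernels. Each of these results concerns one family indexed by a bandwidth. Signed boundary kernels have neither barrier (Bertin, El Kolei and Klutchnikoff, 2019).

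We keep the framework of Bertin and Klutchnikoff. The observations $X_1,\dots,X_n$ are independent with density $f$ on $[0,1]$. For $\beta,L>0$, let $\ell$ be the largest integer smaller than $\beta$, and let $\Sigma(\beta,L)$ be the set of $\ell$ times differentiable densities with
$$|f^{(\ell)}(x)-f^{(\ell)}(y)|\le L|x-y|^{\beta-\ell},\qquad x,y\in[0,1].$$
For $1\le p<\infty$, the maximal risk of an estimator $\tilde f$ is
$$R_n(\tilde f,\beta,L)=\sup_{f\in\Sigma(\beta,L)}\big(E_f\|\tilde f-f\|_p^p\big)^{1/p}.$$
Its infimum over all estimators has order $\varphi_n(\beta)=n^{-\beta/(2\beta+1)}$ (Ibragimov and Hasminskii, 1981). Estimators that attain this order are called minimax.

We minimize the risk over all nonrandom probability kernels with polynomial moments. Theorem 1 gives an upper bound, using new kernels when $1<\beta<2$. Theorem 2 gives a matching lower bound for every $\beta$ and every finite $p$, logarithms included. Theorem 3 shows that, for $1<\beta\le2$, the logarithmic loss disappears if only finitely many moments have to be polynomial. The kernels may depend on $n$, $\beta$, $L$ and $p$. Kernels chosen from the data are not covered.

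Several ideas in the proofs have earlier sources. Testing the variance near an endpoint under the uniform density is the method of Bertin and Klutchnikoff. The jumps in our construction are a one-step analogue of the "Type 2" polynomial generators of Cuchiero, Larsson and Svaluto-Ferro (2018). Computing a trace both from an integral kernel and in a basis of monomials is a classical device for transfer operators (see Ruelle, 1976). Comparing sums of Hölder differences with a dyadic martingale is also a known technique (see Llorente and Nicolau, 2014).

Section 2 defines the kernels and states the results. The proofs are in Section 3.

## 2. Main results

We first describe the class of estimators.

**Definition 1.** A *kernel* is a jointly measurable family $K=(K_t)_{t\in[0,1]}$ of probability densities on $[0,1]$. We write $\xi_t$ for a variable with density $K_t$, and set
$$\hat f_K(t)=\frac1n\sum_{i=1}^nK_t(X_i),\qquad Tg(t)=E\,g(\xi_t).$$
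The class $\mathcal K$ consists of the kernels such that, for every $k\ge1$, the function $t\mapsto E\,\xi_t^k$ is a polynomial of degree at most $k$.

Throughout, $U$ is uniform on $[0,1]$ and independent of the other variables.

**Remark 1.** The beta kernel with bandwidth $b$ has parameters $t/b+1$ and $(1-t)/b+1$. It belongs to $\mathcal K$ since
$$E\,\xi_t^k=\prod_{i=1}^k\frac{t+ib}{1+(i+1)b}.$$
Let $B$ be binomial with parameters $(m,t)$. Then $\mathcal K$ contains the law of $(B+U)/(m+1)$, which is Vitale's kernel. It also contains the Bernstein–Durrmeyer kernel, for which $\xi_t$ given $B$ is beta with parameters $(B+1,m-B+1)$. The class is stable under mixtures and under composition of the operators $T$. Chen's boundary-modified beta kernel is not in $\mathcal K$, because its mean is not affine.

Our new kernels are built from a two-point law. For $c\in(0,1]$, let $\pi_{c,t}$ put mass $t/(t+c(1-t))$ at the point $t+c(1-t)$, and the remaining mass at $0$.

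**Definition 2.** Let $1<\alpha<2$ and let $J\ge3$ be an integer. Put $a=2^{-\alpha J}$ and $c_j=a2^{\alpha j}$. The kernel $K^{\alpha,J}$ is the law of
$$\xi_t=t+a(U-t)+\sum_{j=3}^J2^{-j}\big\{S_j(Y_j-t)+S_j'(Y_j'-t)\big\}.\tag{2.1}$$
Here all variables are independent, $S_j$ and $S'_j$ are uniform on $[0,1]$, $Y_j\sim\pi_{c_j,t}$ and $1-Y_j'\sim\pi_{c_j,1-t}$.

Put $s=\min(\beta,2)$. Let $p_*=2s/(s-1)$ if $\beta>1$, and $p_*=\infty$ otherwise. Define
$$\psi_n=\begin{cases}
n^{-s/(2s+1)} & \text{if } p<p_*,\\
n^{-\beta/(2\beta+1)}(\log n)^{(2\beta-1)/(4\beta+2)} & \text{if } p=p_* \text{ and } 1<\beta<2,\\
n^{-2/5}(\log n)^{1/5} & \text{if } p=4 \text{ and } \beta\ge2,\\
n^{-p/(3p-2)} & \text{if } p>p_*.
\end{cases}$$
The first theorem says that this rate is attained.

**Theorem 1.** *Let $\beta,L>0$ and $1\le p<\infty$. There are kernels $K^{(n)}\in\mathcal K$ such that*
$$\limsup_{n\to\infty}\frac{R_n(\hat f_{K^{(n)}},\beta,L)}{\psi_n}<\infty.$$
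*For $1<\beta<2$ they can be taken of the form $K^{\alpha,J}$. For $\beta\ge2$ one can take the beta kernel with $b=\psi_n$.*

The second theorem says that no member of $\mathcal K$ does better.

**Theorem 2.** *Let $\beta,L>0$ and $1\le p<\infty$. Then*
$$\liminf_{n\to\infty}\ \inf_{K\in\mathcal K}\frac{R_n(\hat f_K,\beta,L)}{\psi_n}>0.$$

Thus $\mathcal K$ contains a minimax sequence if and only if $\beta\le2$ and $p<p_*$. For $\beta=3/2$, for example, the range is $p<6$, whereas the beta kernel fails from $p=4$ on. For $\beta=2$, the barrier $p=4$ of Bertin and Klutchnikoff holds for the whole class.

The last theorem shows that the failure at $p=p_*$ cannot be deduced from finitely many moments.

**Theorem 3.** *Let $1<\beta\le2$, $L>0$ and $p=p_*$, and fix an integer $D$. There is a minimax sequence of estimators $\hat f_K$ for which $E\,\xi_t^k$ is a polynomial of degree at most $k$ for every $k\le D$.*

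These rates reflect how wide a kernel with small bias can be near an endpoint. For $K\in\mathcal K$, write
$$E\,\xi_t^k=\lambda_kt^k+\mu_kt^{k-1}+\cdots,\qquad \lambda_0=1.$$
We prove the identity
$$\int_0^1P(\rho\,\xi_t\ge t)\,dt=\sum_{k\ge1}\frac{\mu_k}{k}\rho^k,\qquad 0<\rho<1.\tag{2.2}$$
The left side measures the spread of $\xi_t$ relative to $t$, and the right side is controlled by the bias. If $\beta>1$ and the $L^1$ bias is at most $\delta$ on $\Sigma(\beta,L)$, Lemma 4 below, applied with $2^m$ of order $(\tau/\delta)^{1/s}$, gives
$$\frac1\tau\int_0^\tau E|\xi_t-t|\,dt\le C\big\{\delta^{1/s}\tau^{1-1/s}+\delta\log(e/\tau)\big\},\qquad\delta\le\tau\le1.$$
For $s=2$ the first term is $\sqrt{\delta\tau}$, which is the width of the beta kernel. At $p=p_*$, about $\log n$ scales of $t$ then contribute equally to the stochastic error. When $\beta<2$, the biases created at these scales also add up in quadratic mean. This is why the logarithmic exponent jumps at $\beta=2$. The lower bound for $p>p_*$ is simpler and essentially comes from the first moment.

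**Remark 2.** For $(\beta,p)=(2,4)$, the proof of Theorem 3 in the arXiv version of Bertin and Klutchnikoff (2011) displays a power of the logarithm larger than $1/5$. A $p$-th root is omitted at that step. The statement of their theorem is not affected.

## 3. Proofs

The letters $c$ and $C$ denote positive constants that depend only on $\beta$, $L$, $p$ and, where relevant, $\alpha$ and $D$. We use the standard fact that $f,\dots,f^{(\ell)}$ are bounded uniformly over $\Sigma(\beta,L)$. Since $E_f\hat f_K=Tf$, the maximal bias is
$$B_p(K)=\sup_{f\in\Sigma(\beta,L)}\|Tf-f\|_p.$$

### 3.1 Proof of Theorem 1

For $0<a\le1/2$ and $1<\alpha\le2$, put
$$w_{a,\alpha}(t)=a+a^{1/\alpha}\big(t(1-t)\big)^{1-1/\alpha}.$$
We need two lemmas, which are proved in Subsections 3.4 and 3.5.

**Lemma 1.** *If a kernel satisfies $\|K_t\|_\infty\le C/w(t)$ with $nw(t)\ge1$ for all $t$, then*
$$R_n(\hat f_K,\beta,L)\le B_p(K)+Cn^{-1/2}\|w^{-1/2}\|_p.$$

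**Lemma 2.** *The kernel $K=K^{\alpha,J}$ belongs to $\mathcal K$ and satisfies $\|K_t\|_\infty\le C/w_{a,\alpha}(t)$. If $1<\beta<2$, then*
$$B_p(K)\le\begin{cases}Ca^{\beta/\alpha}&\text{if }\alpha>\beta,\\ Ca\sqrt J&\text{if }\alpha=\beta,\\ Ca&\text{if }\alpha<\beta.\end{cases}$$

Let $p_\alpha=2\alpha/(\alpha-1)$. Splitting the integral at distance $a$ from the endpoints gives
$$\|w_{a,\alpha}^{-1/2}\|_p\le\begin{cases}Ca^{-1/(2\alpha)}&\text{if }p<p_\alpha,\\ Ca^{-1/(2\alpha)}(\log(1/a))^{1/p}&\text{if }p=p_\alpha,\\ Ca^{1/p-1/2}&\text{if }p>p_\alpha.\end{cases}\tag{3.1}$$
Take $n$ large. There are three cases.

**a.** Suppose $\beta\le1$. Let $\xi_t=(1-h)t+hU$ with $h=n^{-1/(2\beta+1)}$. This kernel is in $\mathcal K$ and its bias is at most $Lh^\beta$. Lemma 1 with $w=h$ gives the result.

**b.** Suppose $1<\beta<2$. Choose $\alpha$, and then $J$, as follows.

- If $p<p_*$, take $\alpha\in(\beta,2)$ with $p<p_\alpha$, and $a\asymp n^{-\alpha/(2\beta+1)}$.
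- If $p=p_*$, take $\alpha=\beta$ and $a\asymp\psi_n/\sqrt{\log n}$.
- If $p>p_*$, take $\alpha\in(1,\beta)$ with $p>p_\alpha$, and $a\asymp\psi_n$.

In each case $na\ge1$. By Lemma 2 and (3.1), both terms in Lemma 1 are $O(\psi_n)$.

**c.** Suppose $\beta\ge2$. The beta kernel has mean $(t+b)/(1+2b)$ and variance
$$v_t=\frac{b(t+b)(1-t+b)}{(1+2b)^2(1+3b)}.$$
Taylor's formula gives $B_p(K)\le Cb$. A log-concave density with variance $v$ is bounded by $v^{-1/2}$ (Lovász and Vempala, 2007, Lemma 5.5). Hence $\|K_t\|_\infty\le C/w_{b,2}(t)$. With $b=\psi_n$, Lemma 1 and (3.1) finish the proof. ∎

### 3.2 Proof of Theorem 2

For $\beta\le1$ the statement follows from the usual minimax lower bound, so assume $\beta>1$. Let $E_0$ denote expectation under the uniform density, which belongs to $\Sigma(\beta,L)$. Put
$$W(\tau)=\frac1\tau\int_0^\tau E|\xi_t-t|\,dt,\qquad0<\tau\le1.$$
The first lemma below says that a narrow kernel has a large stochastic error. The second says that a kernel of $\mathcal K$ with small bias is narrow. They are proved in Subsections 3.6 and 3.7.

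**Lemma 3.** *For any kernel, if $W(\tau)\le w\le1/64$, then*
$$\int_{\tau/2}^\tau E_0|\hat f_K(t)-1|^p\,dt\ge c\,\tau(1+nw)^{-p/2}.$$

**Lemma 4.** *Let $\beta>1$, $K\in\mathcal K$ and $B_1(K)\le\delta$. Then $|E\xi_t-t|\le C\delta$ for all $t$. There are numbers $A_m\in[0,C\delta]$ such that, for all integers $m\ge0$ and all $\tau\in(0,1]$,*
$$W(\tau)\le C\big\{2^{-m}\tau+2^{m(s-1)}A_m+\delta\log(e/\tau)\big\}.\tag{3.2}$$
*If $\beta<2$, they also satisfy $\sum_mA_m^2\le C\delta^2$.*

Let $K\in\mathcal K$ and $\delta=R_n(\hat f_K,\beta,L)>0$. Jensen's inequality gives $B_1(K)\le\delta$. We may assume $\delta\le\psi_n$. Then $\delta$ is as small as needed once $n$ exceeds a threshold that does not depend on $K$.

**a.** *The case $p<p_*$.* Inequality (3.2) with $2^m\asymp\delta^{-1/s}$ gives $W(1)\le C\delta^{1/s}$. By Lemma 3, $\delta^2(1+n\delta^{1/s})\ge c$. Since $\delta$ is small, it follows that
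$$\delta\ge cn^{-s/(2s+1)}.$$
This argument is valid for every $p$. In particular, $n\delta\ge1$ in the remaining cases.

**b.** *The case $p>p_*$.* We have $E|\xi_t-t|\le E\xi_t+t\le2t+C\delta$, so $W(\delta)\le C\delta$. Lemma 3 gives $\delta^p\ge c\delta(n\delta)^{-p/2}$. Therefore $\delta\ge cn^{-p/(3p-2)}$.

**c.** *The case $p=p_*$.* Let $J=\lfloor\frac18\log_2(1/\delta)\rfloor$. Since $\delta\le\psi_n$, we have $J\ge c\log n$. Put
$$a=C_1\delta\quad\text{if }\beta\ge2,\qquad a=C_1\delta/\sqrt J\quad\text{if }\beta<2.$$
By Lemma 4, we can fix $C_1\ge1$ so that at least half of the integers $m\in(J,2J]$ satisfy $A_m\le a$. For each such $m$, set $\tau_m=a2^{ms}$.

We have $2^{m(s-1)}\ge\delta^{-(s-1)/8}$ and $2^{ms}\le\delta^{-1/2}$. For small $\delta$, this implies
$$\delta\log(e/\delta)\le a2^{m(s-1)}\le\tau_m\le C_1\sqrt\delta.$$
Thus (3.2) gives $W(\tau_m)\le w_m:=Ca2^{m(s-1)}$, where $1/n\le w_m\le1/64$.

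The intervals $[\tau_m/2,\tau_m]$ are disjoint. Summing the bounds of Lemma 3 and using $(s-1)p/2=s$, we get
$$\delta^p\ge c\sum_m\tau_m(nw_m)^{-p/2}\ge cJ\,n^{-p/2}a^{1-p/2}.$$
Since $1/2-1/p=1/(2s)$, this reads
$$\delta\,a^{1/(2s)}\ge c\,n^{-1/2}J^{1/p}.$$
For $\beta\ge2$ we obtain $\delta^{5/4}\ge cn^{-1/2}J^{1/4}$. For $\beta<2$ we obtain
$$\delta^{(2\beta+1)/(2\beta)}\ge cn^{-1/2}J^{(2\beta-1)/(4\beta)}.$$
In both cases $\delta\ge c\psi_n$. ∎

### 3.3 Proof of Theorem 3

For large $n$, let $h=n^{-1/(2\beta+1)}$ and $\delta=h^\beta$. Put $t'=\delta+(1-2\delta)t$ and $w(t)=\min(h,t',1-t')$. Let $K^0_t$ be the uniform density on $[t'-w(t),t'+w(t)]$.

Taylor's formula at $t'$ shows that $B_p(K^0)\le C\delta$. It also shows that the numbers
$$\varepsilon_k(t)=\int_0^1x^kK^0_t(x)\,dx-t^k,\qquad0\le k\le D,$$
are $O(\delta)$ uniformly in $t$. Note that $\varepsilon_0=0$.

Let $r_t$ be the polynomial of degree at most $D$ with $\int_0^1x^kr_t(x)\,dx=\varepsilon_k(t)$ for $k\le D$. Then $\|r_t\|_\infty\le M\delta$ for a constant $M$. Therefore
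$$K_t=\frac{K_t^0-r_t+M\delta}{1+M\delta}$$
is a probability density. For $k\le D$, its $k$-th moment is $\big(t^k+M\delta/(k+1)\big)/(1+M\delta)$.

Since $\|K_t-K_t^0\|_1\le C\delta$, we have $B_p(K)\le C\delta$. Moreover $\|K_t\|_\infty\le C/w(t)$ and $w\ge\delta\ge1/n$. Finally, $\beta(p/2-1)=p/2$ gives
$$\int_0^1w^{-p/2}\le C\big(h^{-p/2}+\delta^{1-p/2}\big)\le Ch^{-p/2}.$$
Lemma 1 now bounds the risk by $C\varphi_n(\beta)$. ∎

### 3.4 Proof of Lemma 1

Let $\eta_1,\dots,\eta_n$ be i.i.d. and centered, with variance $v$ and $|\eta_i|\le M$. The $p$-th absolute moment of their average is at most $(v/n)^{p/2}$ if $p\le2$. If $p>2$, it is at most
$$C\big\{(v/n)^{p/2}+vM^{p-2}n^{1-p}\big\}$$
(Bretagnolle and Huber, 1979).

For $\eta_i=K_t(X_i)-Tf(t)$, both $v$ and $M$ are at most $C/w(t)$. As $nw(t)\ge1$, we get
$$E_f|\hat f_K(t)-Tf(t)|^p\le C(nw(t))^{-p/2}.$$
Integrate in $t$ and apply Minkowski's inequality. ∎

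### 3.5 Proof of Lemma 2

**a.** *Polynomial moments.* For $k\ge1$,
$$EY_j^k=t\big(t+c_j(1-t)\big)^{k-1}.$$
So the $k$-th moments of $Y_j$ and $Y'_j$ are polynomials of degree at most $k$, and both variables have mean $t$.

We have $a+2\sum_{j\ge3}2^{-j}\le1$. Given all the $S_j$ and $S'_j$, the variable (2.1) is therefore a convex combination of the independent quantities $t,U,Y_j,Y'_j$, with weights that do not depend on $t$. It lies in $[0,1]$. By the multinomial formula, its $k$-th moment is a polynomial of degree at most $k$.

**b.** *The density.* A sum of independent variables inherits any bound on the density of one summand. The summand $aU$ shows that $K_t$ exists and is bounded by $1/a$.

By symmetry assume $t\le1/2$. If $t<c_3$, then $w_{a,\alpha}(t)\le Ca$ and the bound $1/a$ suffices. Otherwise, choose $j$ with $c_j\le t<4c_j$. Given $Y_j$, the variable $2^{-j}S_j(Y_j-t)$ is uniform on an interval of length at least
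$$2^{-j}\min\big(t,c_j(1-t)\big)\ge\tfrac12a^{1/\alpha}c_j^{1-1/\alpha}\ge c\,a^{1/\alpha}t^{1-1/\alpha}.$$
Together with the bound $1/a$, this gives $\|K_t\|_\infty\le C/w_{a,\alpha}(t)$.

**c.** *Separation of the summands.* Put $Z_j=2^{-j}S_j(Y_j-t)$ and $Z'_j=2^{-j}S'_j(Y'_j-t)$. These variables are centered. With
$$q_j=P(Y_j=0)=\frac{c_j(1-t)}{t+c_j(1-t)},$$
we have $E|Y_j-t|=2tq_j\le2c_j$. Hence
$$E|Z_j|\le2^{1-j}c_j,\qquad E|Z_j|^\beta\le2^{1-\beta j}c_j,\tag{3.3}$$
and the same bounds hold for $Z_j'$.

List $a(U-t)$, the $Z_j$ and the $Z'_j$ as $\zeta_1,\zeta_2,\dots$, and let $M_i=\zeta_1+\dots+\zeta_{i-1}$. Since $\alpha>1$, (3.3) gives $\sum_iE|\zeta_i|\le C2^{-J}$. For $f\in\Sigma(\beta,L)$,
$$\big|f(t+M_i+\zeta_i)-f(t+M_i)-f(t+\zeta_i)+f(t)\big|\le L|\zeta_i|\,|M_i|^{\beta-1},$$
where all four arguments lie in $[0,1]$ by the convexity argument of part a. By independence and Jensen's inequality, the expectations of the right sides sum to at most $L(\sum_iE|\zeta_i|)^\beta\le Ca^{\beta/\alpha}$.

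Let $g_t(z)=f(t+z)-f(t)-zf'(t)$, so that $|g_t(z)|\le L|z|^\beta$. Telescoping gives, uniformly in $t$ and $f$,
$$Tf(t)-f(t)=\sum_{j=3}^JE\big\{g_t(Z_j)+g_t(Z_j')\big\}+O\big(a+a^{\beta/\alpha}\big).\tag{3.4}$$
By (3.3), the sum is at most $Ca\sum_{j=3}^J2^{(\alpha-\beta)j}$ in absolute value. This proves the lemma when $\alpha\ne\beta$.

**d.** *The case $\alpha=\beta$.* Now $2^{-\beta j}c_j=a$. Let $0<t<1$. The event $Y_j\neq0$ contributes at most $L(2^{-j}c_j)^\beta=Lac_j^{\beta-1}$ to $|Eg_t(Z_j)|$. The event $Y_j=0$ contributes $q_jEg_t(-2^{-j}S_jt)$ to $Eg_t(Z_j)$.

Since $q_j\le\min(1,c_j/t)\le(c_j/t)^{\beta-1}$, we have
$$0\le\frac{c_j(1-t)}t-q_j=\frac{c_j(1-t)}t\,q_j\le(c_j/t)^\beta.$$
Replacing $q_j$ by $c_j(1-t)/t$ thus creates another error of at most $Lac_j^{\beta-1}$. As $\sum_jc_j^{\beta-1}\le C$, we obtain
$$\sum_{j=3}^JEg_t(Z_j)=a(1-t)\sum_{j=3}^Jd_j(t)+O(a),\tag{3.5}$$
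where
$$d_j(t)=2^{\beta j}\int_0^{2^{-j}}(1-2^ju)\big\{f'(t)-f'((1-u)t)\big\}\,du.$$

Let $\mathcal E_i$ denote averaging over the dyadic intervals of length $2^{-i}$. The Hölder condition gives $|d_j(t)-d_j(t')|\le2L(2^j|t-t'|)^{\beta-1}$. Hence
$$\|d_j-\mathcal E_id_j\|_\infty\le C2^{-(\beta-1)(i-j)},\qquad i\ge j.\tag{3.6}$$

Next, let $I\subset[0,1]$ be an interval with left endpoint $t_0$ and length $|I|\ge2^{-j}$, and let $0\le u\le2^{-j}$. The function $\phi=f'-f'(t_0)$ is bounded by $L|I|^{\beta-1}$ on $I\cup(1-u)I$. The symmetric difference of these two intervals has length at most $2u$. Therefore
$$\Big|\int_I\{f'(t)-f'((1-u)t)\}\,dt\Big|=\Big|\int_I\phi-\frac1{1-u}\int_{(1-u)I}\phi\Big|\le Cu|I|^{\beta-1}.$$
Integrating in $u$ gives
$$\|\mathcal E_id_j\|_\infty\le C2^{-(2-\beta)(j-i)},\qquad i\le j.\tag{3.7}$$

Put $d=\sum_{j=3}^Jd_j$ and sum (3.6) and (3.7) over $j$. The martingale $(\mathcal E_id)_{i\geq 0}$ then has its initial value and all its increments bounded by $C$, and $\|d-\mathcal E_Jd\|_\infty\le C$. The Azuma–Hoeffding inequality gives $\|d\|_p\le C\sqrt J$.

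The terms $Z_j'$ are handled by applying the same argument to $f(1-\cdot)$ at the point $1-t$. Now (3.4) and (3.5) give $B_p(K)\le Ca\sqrt J$. ∎

### 3.6 Proof of Lemma 3

By Markov's inequality, the set of $t\in[\tau/2,\tau]$ with $E|\xi_t-t|\le4w$ has measure at least $\tau/4$. Fix such a $t$. There is an interval $I\subset[0,1]$ of length $l=16w\le1/4$ with $P(\xi_t\in I)\ge1/2$.

Under the uniform density, the variables $\eta_i=K_t(X_i)-1$ are centered, and
$$E_0(\eta_i\mid X_i\in I)\ge\frac1{2l}-1\ge\frac1{4l}.$$
Let $N$ be the number of observations in $I$. The Marcinkiewicz–Zygmund and Cauchy–Schwarz inequalities give
$$E_0\Big|\sum_i\eta_i\Big|\ge cE_0\Big(\sum_i\eta_i^2\Big)^{1/2}\ge cE_0\Big(\frac{\mathbf 1_{N\ge1}}{\sqrt N}\sum_{i:X_i\in I}\eta_i\Big)\ge\frac{c}{l}E_0\sqrt N.$$
By Hölder's inequality,
$$E_0\sqrt N\ge\frac{(E_0N)^{3/2}}{(E_0N^2)^{1/2}}\ge\frac{nl}{\sqrt{1+nl}}.$$
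Hence $E_0|\hat f_K(t)-1|\ge c(1+nw)^{-1/2}$. Apply Jensen's inequality and integrate in $t$. ∎

### 3.7 Proof of Lemma 4

We use the following result, which is proved in Subsection 3.8.

**Lemma 5.** *Identity (2.2) holds for every $K\in\mathcal K$.*

**a.** *The two leading coefficients.* Write $x=(1+\cos\theta)/2$ with $\theta\in[0,\pi]$. Let $Q_k(x)=\sin((k+1)\theta)/\sin\theta$ be the Chebyshev polynomials of the second kind. By orthogonality, the coefficient of $Q_k$ in a polynomial $q$ is
$$\frac4\pi\int_0^1q(x)\sin((k+1)\theta)\,dx.$$
Its absolute value is at most $\frac4\pi\|q\|_1$.

Define $u_1=Q_1$, $u_2=Q_2$ and
$$u_k(x)=32x(x-1)\cos((k-2)\theta),\qquad k\ge3.$$
Both $u_k$ and $Q_k$ have the form $4^k\big(x^k-\frac k2x^{k-1}+\cdots\big)$. Moreover,
$$\|u_k^{(r)}\|_\infty\le Ck^r,\qquad r=0,1,2.\tag{3.8}$$
To see this, note that $H(y)=\cos(m\arccos y)$ satisfies $|H'|\le m^2$, $|(1-y^2)H'|\le m$ and $(1-y^2)H''=yH'-m^2H$ on $[-1,1]$.

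Put $e_k=\|Tu_k-u_k\|_1$ and $\nu_k=\mu_k+\frac k2(\lambda_k-\lambda_{k-1})$. Comparing the coefficients of $t^k$ and $t^{k-1}$ shows that
$$Tu_k-u_k=(\lambda_k-1)Q_k+4\nu_kQ_{k-1}+(\text{terms of degree at most }k-2).$$
Consequently,
$$|\lambda_k-1|+|\nu_k|\le Ce_k\le C.\tag{3.9}$$

**b.** *Use of the bias.* For $i\ge0$, let $\gamma_i=2^{-is}\max\{e_k:2^i\le k<2^{i+1}\}$. We claim that
$$\sup_i\gamma_i\le C\delta,\qquad\text{and}\qquad\sum_i\gamma_i^2\le C\delta^2\ \text{ if }\beta<2.\tag{3.10}$$

If $\beta>2$, the densities $x+1/2$ and $x^2+2/3$ belong to $\Sigma(\beta,L)$. So $E\xi_t-t$ and $E(\xi_t-t)^2$ have $L^1$ norm at most $3\delta$. Taylor's formula and (3.8) give $e_k\le C\delta k^2$.

Now let $1<\beta\le2$. Suppose $\|g\|_\infty\le M$ and $|g'(x)-g'(y)|\le M|x-y|^{\beta-1}$. Then
$$1+\min(\tfrac12,L)\,M^{-1}\Big(g-\int_0^1g\Big)\in\Sigma(\beta,L),$$
and so $\|Tg-g\|_1\le CM\delta$. By (3.8), this applies to $u_k$ with $M=Ck^\beta$. The first part of (3.10) follows.

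Finally let $\beta<2$, and let $k_i$ attain the maximum in the definition of $\gamma_i$. For any signs $\epsilon_i$, a finite sum $g=\sum_i\epsilon_i2^{-i\beta}u_{k_i}$ is bounded by $C$ and satisfies
$$|g'(x)-g'(y)|\le C\sum_i2^{-i\beta}\min(2^i,4^i|x-y|)\le C|x-y|^{\beta-1}.$$
Put $h_i=2^{-i\beta}(Tu_{k_i}-u_{k_i})$, so that $\|h_i\|_1=\gamma_i$. Average over independent symmetric signs. The inequalities of Khintchine and Minkowski give
$$C\delta\ge E\Big\|\sum_i\epsilon_ih_i\Big\|_1\ge c\int_0^1\Big(\sum_ih_i^2\Big)^{1/2}\ge c\Big(\sum_i\gamma_i^2\Big)^{1/2}.$$
This proves (3.10).

In particular, the affine function $E\xi_t-t$ has $L^1$ norm $e_1/4\le C\delta$. It is therefore bounded by $C\delta$ on $[0,1]$.

**c.** *Relative deviations.* Substitute $\mu_k=\nu_k-\frac k2(\lambda_k-\lambda_{k-1})$ in (2.2) and sum by parts. With (3.9), this gives
$$\begin{aligned}\int_0^1P(\rho\xi_t\ge t)\,dt&=\sum_{k\ge1}\Big\{\frac{\nu_k}k+\frac{1-\rho}2(1-\lambda_k)\Big\}\rho^k\\&\le C\sum_{k\ge1}\Big(\frac1k+1-\rho\Big)e_k\rho^k.\end{aligned}\tag{3.11}$$
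Since $e_k\le C\delta k^2$, a first consequence is
$$\int_0^1P(\xi_t\ge rt)\,dt\le C\delta/r,\qquad r\ge2.\tag{3.12}$$

Next, let $G_t=(1-t/\xi_t)_+$. For $j\ge1$, take $\rho=1-2^{-j}$ in (3.11) and group the indices $k$ in dyadic blocks:
$$\begin{aligned}\int_0^1P(G_t\ge2^{-j})\,dt&\le C\sum_{i\ge0}(1+2^{i-j})\,2^{is}\gamma_i\exp(-2^{i-j})\\&\le C2^{js}\sum_{i\ge0}2^{-|i-j|}\gamma_i.\end{aligned}\tag{3.13}$$

**d.** *Conclusion.* Define
$$A_m=\sum_{j=1}^m2^{-(m-j)(s-1)}\sum_{i\ge0}2^{-|i-j|}\gamma_i.$$
As $s>1$, both convolution weights are summable. Young's inequality and (3.10) give the required bounds on $A_m$.

Considering the cases $\xi_t\le2t$ and $\xi_t>2t$ separately, we find
$$(\xi_t-t)_+\le2tG_t+(\xi_t-2t)_+.$$
For the first term, use $G_t\le2^{-m}+\sum_{j=1}^m2^{-j}\mathbf 1\{G_t\ge2^{-j}\}$ and (3.13):
$$\frac1\tau\int_0^\tau2t\,EG_t\,dt\le2^{-m}\tau+C2^{m(s-1)}A_m.$$
For the second term, note that $P(\xi_t\ge rt)=0$ when $t>1/r$. By (3.12),
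$$\begin{aligned}\frac1\tau\int_0^\tau E(\xi_t-2t)_+\,dt&=\frac1\tau\int_2^\infty\!\!\int_0^\tau t\,P(\xi_t\ge rt)\,dt\,dr\\&\le\frac{C\delta}\tau\int_2^\infty\min(\tau,1/r)\frac{dr}r\le C\delta\log(e/\tau).\end{aligned}$$
Since $E|\xi_t-t|=2E(\xi_t-t)_+-(E\xi_t-t)$, inequality (3.2) follows. ∎

### 3.8 Proof of Lemma 5

Inequality (3.9) was obtained without using (2.2). It shows that $\lambda_k$ and $\mu_k/k$ are bounded.

Assume first that $K$ is bounded. On $L^2[0,1]$, define $Vg(x)=\int_0^{\rho x}g(u)\,du$. Both $T$ and $V$ are Hilbert–Schmidt operators. So $TV$ is of trace class, and
$$\operatorname{Tr}(TV)=\int_0^1\!\!\int_0^1K_t(x)\,\mathbf 1\{t\le\rho x\}\,dx\,dt.$$
This is the left side of (2.2).

Let $\Pi_N$ be the orthogonal projection onto the polynomials of degree less than $N$. Computing the trace in the Legendre basis shows that $\operatorname{Tr}(TV)$ is the limit of the traces of $\Pi_NTV$ on these spaces. We evaluate each of these finite traces in the basis $1,x,\dots,x^{N-1}$. For $1\le k\le N$,
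$$TVx^{k-1}=\frac{\rho^k}k\big(\lambda_kt^k+\mu_kt^{k-1}+\cdots\big).$$

The projection changes only the term $t^N$, which occurs for $k=N$. Now $t^N-\Pi_Nt^N$ is the monic Legendre polynomial on $[0,1]$, whose roots are symmetric about $1/2$. The coefficient of $t^{N-1}$ in $\Pi_Nt^N$ is therefore $N/2$. The finite trace equals
$$\sum_{k=1}^N\frac{\mu_k}k\rho^k+\frac12\lambda_N\rho^N.$$
Letting $N\to\infty$ proves (2.2) for bounded kernels.

For a general $K\in\mathcal K$, apply this to $(1-\varepsilon)\xi_t+\varepsilon U$. Its kernel belongs to $\mathcal K$ and is bounded by $1/\varepsilon$. The coefficient $\mu_k$ is replaced by
$$(1-\varepsilon)^k\mu_k+\tfrac k2\,\varepsilon(1-\varepsilon)^{k-1}\lambda_{k-1}.$$
Let $\varepsilon\to0$. The series converges to the right side of (2.2) by dominated convergence. The integral converges to the left side because $\xi_t$ has no atoms. ∎
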